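# A SELF-NORMALIZED EXPONENTIAL INEQUALITY FOR WIDELY ORTHANT DEPENDENT RANDOM VARIABLES AND ITS APPLICATION TO NON-PARAMETRIC REGRESSION MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be the sum and $V$ the $\ell^p$ norm, $1<p\le 2$, of $n$ widely orthant dependent (WOD) random variables with dominant coefficient $g$. We prove an exponential inequality for $S/V$ that holds for arbitrary marginals, needs no moments, and has constants depending only on $p$. For symmetric marginals, the supremum of $\mathbb P(S/V\ge x)$ over all $n$ and all such vectors is of exact order $\min\{1,g\exp(-c_px^{p/(p-1)})\}$, where $c_p$ is explicit and $c_2=1/2$. Thus Efron's inequality survives under orthant dependence up to a constant multiple of $g$, while its normal-tail refinement fails even for $g=1$. We deduce Studentized confidence intervals for regression estimators with non-negative weights, symmetric WOD errors and a known bias bound.

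**2020 Mathematics Subject Classification:** Primary 60E15; Secondary 60F10, 62G08, 62G15.

**Key words and phrases:** widely orthant dependence, self-normalized sum, probability inequality, Student's statistic, non-parametric regression.

## 1. INTRODUCTION

In fixed-design regression one observes

$$Z_{n,k}=R(t_{n,k})+e_{n,k},\qquad 1\le k\le n,\tag{1.1}$$

and estimates the unknown function $R$, using deterministic weights, by

$$R_n(t)=\sum_{k=1}^nP_{n,k}(t)Z_{n,k}.\tag{1.2}$$

When the law of the errors is unknown, the accuracy of $R_n(t)$ must be judged from the data. This leads to sums divided by their own empirical norm.

We study such sums under the dependence condition of Wang, Wang and Gao [12]. A vector $(T_1,\dots,T_n)$ is *WOD with dominant coefficient* $g=g(n)\ge1$ if, for all real $t_1,\dots,t_n$,

$$\mathbb P\Big(\bigcap_k\{T_k>t_k\}\Big)\le g\prod_k\mathbb P(T_k>t_k),\qquad \mathbb P\Big(\bigcap_k\{T_k\le t_k\}\Big)\le g\prod_k\mathbb P(T_k\le t_k).$$

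The case $g=1$ is negative orthant dependence. Throughout,

$$1<p\le2,\qquad q=\frac p{p-1},\qquad S=\sum_{k=1}^nT_k,\qquad V=\Big(\sum_{k=1}^n|T_k|^p\Big)^{1/p},$$

and $S/V=0$ when $V=0$.

The standard tools for WOD sums, such as the Bernstein inequality of [11] and the moment inequalities of [14], require boundedness or moments. Cherifi, Abdelhak, Benaissa and Mechab [2, Theorem 3.1] recently proposed, for centered variables with $|T_k|\le\Delta$, a bound of the form

$$\mathbb P\big(|S|>x(\mathbb EV^p)^{1/p}\big)\le2g\exp(-cx^q),\qquad x>0,\tag{1.3}$$

with $c$ depending only on $p$. It is attractive because $\Delta$ does not appear. However, it cannot hold for all $x$. Take $n=1$, $\mathbb P(T_1=1)=\mathbb P(T_1=-1)=\delta/2$, $T_1=0$ otherwise, and $x=\delta^{-1/p}/2$. The left side equals $\delta$, while the right side is $o(\delta)$ as $\delta\to0$. (The optimizer used in [2] need not satisfy the constraint $2\theta\Delta\le1$ imposed there.) This suggests asking what becomes of (1.3) when the expectation sign is deleted.

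For independent variables this is the subject of self-normalized limit theory. Under symmetry and for $p=2$, Efron's argument gives $\mathbb P(S/V\ge x)\le e^{-x^2/2}$ [5, 13]. Pinelis [9] improved the bound to a multiple of the normal tail, and other values of $p$ are considered in [6]. For i.i.d. variables, Shao [10] found the large deviation rate without moment conditions, and Jing, Shao and Zhou [8] found the moderate deviation rate in the centered Feller class. Extensions to dependent data use martingale structure [4, 7] or weak dependence together with moments [1].

These methods do not apply to WOD vectors. The ratio $S/V$ is not monotone in the $T_k$, and orthant inequalities do not survive conditioning on the $|T_k|$. A union bound over the size of $V$, as in [7], costs the logarithm of the range of $V$, which is uncontrolled without tail assumptions. We know of no earlier moment-free exponential inequality for $S/V$ under orthant dependence, even for $g=1$.

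In this paper we prove such an inequality for arbitrary marginals (Theorem 3.1). For identically distributed reference variables, its exponent is essentially optimal under the upper orthant condition that the proof uses (Theorem 3.2). For symmetric marginals we determine the worst possible tail up to a constant factor (Theorem 3.3). The variational formula for $S/V$ comes from [10], and monotone truncation is a standard device for orthant dependence. The new ingredient is Lemma 2.3, which controls an arbitrarily long interval of scales by only two monotone sums. Sections 4 and 5 treat the estimator (1.2), and the proofs are in the appendix.

## 2. LEMMAS

Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $p$ and may change between occurrences. We write $y^\pm=\max(\pm y,0)$.

Only one half of the WOD property is needed. Let $Y_1,\dots,Y_n$ be independent real random variables and let $g\ge1$. Our assumption is

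$$\mathbb P\Big(\bigcap_k\{T_k>t_k\}\Big)\le g\prod_k\mathbb P(Y_k>t_k)\quad\text{for all }t_1,\dots,t_n\in\mathbb R.\tag{U}$$

If $T$ is WOD, then (U) holds with $Y_k$ distributed as $T_k$. It then also holds for $-T$ and $-Y$.

Put

$$f(y)=qy-(q-1)|y|^p,\qquad h(y)=f(\min(y,1)).$$

The function $h$ is concave, non-decreasing and continuously differentiable. Moreover $h(0)=0$, $f\le h\le1$, and

$$h(y)-yh'(y)=|\min(y,1)|^p.\tag{2.1}$$

For $\theta,s,\sigma\ge0$ define

$$H(\theta)=\sum_kh(\theta T_k),\qquad \Lambda(\theta,s)=\sum_k\log\mathbb Ee^{sh(\theta Y_k)},\qquad \Psi(\sigma)=-\sum_k\log\mathbb Ee^{-\sigma(Y_k^-)^p}.$$

These quantities are always finite. The function $\Psi$ is continuous, concave and non-decreasing. The function $H$ is concave and eventually non-increasing, so $H^*=\max_{\theta\ge0}H(\theta)$ exists.

**LEMMA 2.1** (cf. [12]). *Under (U), bounded non-decreasing functions $\varphi_k\ge0$ satisfy $\mathbb E\prod_k\varphi_k(T_k)\le g\prod_k\mathbb E\varphi_k(Y_k)$. In particular, for all real $z$,*

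$$\mathbb P(H(\theta)\ge z)\le ge^{-sz+\Lambda(\theta,s)},\qquad \mathbb P\Big(\sum_k(T_k^-)^p\le z\Big)\le ge^{\sigma z-\Psi(\sigma)}.\tag{2.2}$$

**LEMMA 2.2** (cf. [10]). *We have $\sum_kf(\theta T_k)\le((S/V)^+)^q$ for all $\theta\ge0$. If $S/V\ge w^{1/q}>0$ and $\hat\theta=w^{1/p}/V$, then*

$$H(\kappa\hat\theta)\ge wf(\kappa)\quad\text{for all }\kappa>0.\tag{2.3}$$

*In particular, $H^*\ge w$.*

**LEMMA 2.3.** *Assume (U). For $0\le a\le b$, $s,s'\ge0$ and real $z$,*

$$\mathbb P\Big(\max_{a\le\theta\le b}H(\theta)\ge z\Big)\le ge^{-sz+\Lambda(a,s)+A_1}+ge^{-s'z+\Lambda(b,s')+A_2},$$

*where, with $\alpha(y)=\min(1,by^+)^p-\min(1,ay^+)^p$,*

$$A_1=se^s\sum_k\frac{\mathbb E\alpha(Y_k)}{\mathbb Ee^{sh(aY_k)}},\qquad A_2=\Psi\big(s'(q-1)b^p\big)-\Psi\big(s'(q-1)a^p\big).$$

The last lemma concerns the constant

$$c_p=\inf_{0<m\le1}\frac{\beta(m)}{m^q},\qquad \beta(m)=\frac{1+m}2\log(1+m)+\frac{1-m}2\log(1-m).\tag{2.4}$$

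Since $\beta(m)=\sum_{j\ge1}m^{2j}/(2j(2j-1))$, we have $c_2=1/2$ and $1/2\le c_p\le\log2$. Set

$$\omega(y)=\frac{|y|^p}{1+|y|^p},\qquad d(y)=1-\tfrac12\big(e^{c_ph(y)}+e^{c_ph(-y)}\big).$$

**LEMMA 2.4.** *If $p=2$, then $d(y)\ge c\min(1,y^4)$. If $p<2$, there is $y_0\in(0,1)$ such that $d(y)\ge c\,\omega(y)\min\{1,\log^2(y/y_0)\}$ for all $y>0$.*

## 3. SELF-NORMALIZED PROBABILITY INEQUALITIES FOR WIDELY ORTHANT DEPENDENT RANDOM VARIABLES

The exponent of the general inequality is

$$I(w)=\inf_{\theta>0}\ \sup_{s\ge0}\ \{sw-\Lambda(\theta,s)\}\in[0,\infty].$$

This is the Chernoff exponent of $H(\theta)$ at the least favorable deterministic scale $\theta$. The first theorem shows that letting the data choose the scale costs only a bounded shift and a polynomial factor, whatever $n$ and the marginals are.

**THEOREM 3.1.** *Assume (U). For every $w\ge1$ and every finite $J$ with $0\le J\le I(w)$,*

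$$\mathbb P\big(S/V\ge(w+3)^{1/q}\big)\le\mathbb P(H^*\ge w+3)\le Cg\,w(1+J)e^{-J}.\tag{3.1}$$

The next result is a converse for identically distributed $Y_k$.

**THEOREM 3.2.** *Let $Y_1,\dots,Y_n$ be i.i.d., $w>0$, $0<\varepsilon\le1$ and $\Delta=48/\varepsilon^2$. Suppose that $n\ge\Delta$, $J\ge\Delta$ and $I(w+\Delta)<J<\infty$. Then for $T=Y$,*

$$\mathbb P(H^*\ge w)\ge\tfrac34e^{-(1+2\varepsilon)J}.$$

*Moreover, for every $g\ge1$ there is a vector $T$ satisfying (U), whose marginals may differ from those of $Y$, such that*

$$\mathbb P(S/V\ge w^{1/q})\ge\min\big\{1,\tfrac34ge^{-(1+2\varepsilon)J}\big\}.$$

**REMARK 3.1.** The rates for independent variables in [8, 10] are built from $f$, whereas $I$ is built from $h$. Dependence can really change the rate, even when the marginals are fixed.

Let $p=2$, $n\ge2$, and let the $Y_k$ be uniform on $\{\pm1,\pm2\}$. Obtain $T$ from $Y$ by two changes. If all coordinates are positive, set them all equal to $1$. If exactly one is positive, set it equal to $2$. The effects on each marginal cancel.

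The first change cannot increase the probability of an upper orthant, and the second at most doubles it. The second cannot increase the probability of a lower orthant. The first adds at most $2^{-n}$, and only to lower orthants of probability at least $(3/4)^n$. So $T$ is WOD with $g=2$. Yet $\mathbb P(S/V\ge\sqrt n)=2^{-n}=e^{-I(n)}$, against $2\cdot4^{-n}$ under independence.

For symmetric marginals we obtain a distribution-free bound with no shift and no polynomial factor.

**THEOREM 3.3.** *There is a constant $K_p$, depending only on $p$, with the following properties.*

(i) *Assume (U) with every $Y_k$ symmetric, as is the case for any WOD vector with symmetric marginals. Then*

$$\mathbb P(S/V\ge x)\le K_p\,g\exp(-c_px^q)\quad\text{for all }x>0.\tag{3.2}$$

(ii) *For every $g\ge1$ and $x>0$ there exist $n$ and a WOD vector with coefficient $g$, with coordinates uniform on $\{-1,1\}$, such that*

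$$\mathbb P(S/V\ge x)\ge K_p^{-1}\min\{1,g\exp(-c_px^q)\}.$$

**REMARK 3.2.** Part (i) assumes neither identical distributions nor any symmetry of the joint law. For $p=2$ it is Efron's bound multiplied by $K_2g$. Under independence the bound improves to $Cx^{-1}e^{-x^2/2}$ [9]. Part (ii) shows that this improvement is impossible already for negatively orthant dependent signs.

Two consequences do not require symmetry. The first extends the upper bound in Shao's moderate deviation theorem [10].

**COROLLARY 3.1.** *Let $p=2$, and let $\mathcal F$ be a family of centered laws satisfying one of the following conditions:*

(N1) *$\mathcal F$ consists of one non-degenerate law in the domain of attraction of the normal law;*

(N2) *$y^2$ is uniformly integrable over $\mathcal F$, and the variances are bounded away from zero.*

*For every $0<\lambda<1/2$ there are $K,\eta>0$, depending only on $\mathcal F$ and $\lambda$, such that (U), with the laws of all $Y_k$ in $\mathcal F$, implies*

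$$\mathbb P(S/V\ge x)\le Kge^{-\lambda x^2}\quad\text{for }0<x\le\eta\sqrt n.$$

The second is a valid form of (1.3) for all centered variables with finite $p$th moments.

**COROLLARY 3.2.** *Assume (U) with $\mathbb EY_k=0$, and let $B=(\sum_k\mathbb E|Y_k|^p)^{1/p}\in(0,\infty)$. Then*

$$\mathbb P\big(S\ge x\max(V,B)\big)\le2g\exp(-cx^q)\quad\text{for all }x>0.$$

## 4. CONFIDENCE BOUNDS FOR THE NON-PARAMETRIC REGRESSION MODEL ESTIMATOR

Fix $t$ and consider (1.1) and (1.2) under the following assumptions.

(A1) For each $n$, the vector $(e_{n,1},\dots,e_{n,n})$ is WOD with coefficient $g(n)$.

(A2) $P_{n,k}(t)\ge0$ and $\sum_kP_{n,k}(t)=1$.

(A3) $|R(t_{n,k})-R(t)|\le\delta_n$ whenever $P_{n,k}(t)>0$.

Put

$$\pi_n=\Big(\sum_kP_{n,k}(t)^2\Big)^{1/2},\qquad \hat V_n=\Big(\sum_kP_{n,k}(t)^2\big(Z_{n,k}-R_n(t)\big)^2\Big)^{1/2},$$

and, for $0<x<1/\pi_n$,

$$r_n(x)=\frac{x\hat V_n+(1+x\pi_n)\delta_n}{1-x\pi_n}.$$

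This radius depends only on $x$, the data, the weights and $\delta_n$.

**THEOREM 4.1.** *Assume (A1)–(A3), and let every $e_{n,k}$ be symmetric. Then for $0<x<1/\pi_n$,*

$$\mathbb P\big(|R_n(t)-R(t)|>r_n(x)\big)\le2K_2\,g(n)e^{-x^2/2}.$$

*If $x_n=(2\log g(n)+3\log n)^{1/2}<1/\pi_n$ for large $n$, then almost surely $|R_n(t)-R(t)|\le r_n(x_n)$ for all large $n$.*

The errors may have different laws and need not be integrable.

## 5. APPLICATION TO THE NEAREST NEIGHBOR ESTIMATOR

Let $t_{n,k}=k/n$ and $t\in[0,1]$, and let $R$ be Lipschitz with constant at most $\Gamma$. Give weight $1/m_n$ to each of the $m_n$ design points nearest to $t$, breaking ties to the left. Then (A2) and (A3) hold with $\delta_n=\Gamma m_n/n$, and $\pi_n=m_n^{-1/2}$.

The next theorem identifies $\sqrt{2\log g(n)}$ as the critical value for the Studentized estimator. It allows the choice $m_n=\lceil n^{1/2}\rceil$ of [2].

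**THEOREM 5.1.** *Suppose that $g(n)\to\infty$, $\log g(n)=o(m_n)$ and $m_n=\mathcal O(n^{2/3})$. Let $x_n=\sqrt{A\log g(n)}$ with $A>0$.*

(i) *Let $A>2$ and assume (A1). If the errors are all symmetric, or their laws all belong to a family $\mathcal F$ as in Corollary 3.1, then*

$$\mathbb P\big(|R_n(t)-R(t)|\le r_n(x_n)\big)\to1.$$

(ii) *Let $A<2$ and $R=0$. There are errors satisfying (A1), each uniform on $\{-1,1\}$, for which this probability is zero for all large $n$.*

## 6. CONCLUSION

Under orthant dependence, self-normalized sums obey an exponential inequality for arbitrary marginals, and the dependence enters only through the factor $g$. For symmetric marginals, the decay $\exp(-cx^{p/(p-1)})$ sought in [2] is correct once the moment is replaced by its empirical version, and Theorem 3.3 gives the worst-case tail up to a constant factor.

We have not computed $K_p$, and the regression results do not cover weights of both signs. Theorem 3.2 concerns the class defined by (U). It does not determine the worst case of $S/V$ when the marginals are prescribed exactly and both orthant conditions are imposed.

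## 7. APPENDIX

We repeatedly use Chebyshev's association inequality: two bounded non-decreasing functions of one random variable are non-negatively correlated.

### 7.1. Proofs of the lemmas

*Lemma 2.1.* By taking limits, (U) extends to products of sets each of which is $\mathbb R$ or an open or closed upper half-line. Write $\varphi_k(y)=\int_0^\infty\mathbb I(\varphi_k(y)>r)\,dr$ and apply Fubini's theorem. Markov's inequality then gives (2.2), since $e^{sh(\theta y)}$ and $e^{-\sigma(y^-)^p}$ are bounded and non-decreasing. ∎

*Lemma 2.2.* We have $\sum_kf(\theta T_k)=q\theta S-(q-1)\theta^pV^p$, so the first claim is Young's inequality. The second follows from $h\ge f$, $\hat\theta S\ge w$ and $\hat\theta^pV^p=w$. ∎

*Lemma 2.3.* By (2.2) we may assume $a<b$. Define

$$u(y)=\begin{cases}h(by)-(b-a)yh'(by),&y\ge0,\\ h(ay),&y<0,\end{cases}\qquad v(y)=\begin{cases}h(by),&y\ge0,\\ qby-(q-1)a^p|y|^p,&y<0.\end{cases}$$

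By (2.1), $u(y)=(a/b)h(by)+(1-a/b)\min(1,by)^p$ for $y\ge0$. Hence $u$ and $v$ are non-decreasing and at most $1$.

For $\theta=(1-\lambda)a+\lambda b$ with $0\le\lambda\le1$,

$$h(\theta y)\le(1-\lambda)u(y)+\lambda v(y).$$

Indeed, for $y\ge0$ the right side is the tangent at $b$ to the concave function $\theta\mapsto h(\theta y)$. For $y<0$ it equals $q\theta y-(q-1)a^p|y|^p$, and $a\le\theta$. Therefore

$$\Big\{\max_{[a,b]}H\ge z\Big\}\subset\Big\{\sum_ku(T_k)\ge z\Big\}\cup\Big\{\sum_kv(T_k)\ge z\Big\}.\tag{7.1}$$

For $y\ge0$, (2.1) and concavity give

$$u(y)=\min(1,by)^p+ayh'(by)\le\min(1,by)^p+ayh'(ay)=h(ay)+\alpha(y).$$

As $u\le1$, it follows that $e^{su(y)}\le e^{sh(ay)}+se^s\alpha(y)$ for all real $y$. Thus

$$\prod_k\mathbb Ee^{su(Y_k)}\le e^{\Lambda(a,s)+A_1}.$$

Next put $\zeta_\theta(y)=\exp\{-s'(q-1)\theta^p(y^-)^p\}$. Then $e^{s'v(y)}=\varphi(y)\zeta_a(y)$ and $e^{s'h(by)}=\varphi(y)\zeta_b(y)$, where $\varphi(y)$ equals $e^{s'h(by)}$ for $y\ge0$ and $e^{s'qby}$ for $y<0$. Both $\varphi$ and $\zeta_b/\zeta_a$ are bounded and non-decreasing. The association inequality, under the law of $Y_k$ reweighted by $\zeta_a$, gives

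$$\mathbb Ee^{s'v(Y_k)}\le\mathbb Ee^{s'h(bY_k)}\,\frac{\mathbb E\zeta_a(Y_k)}{\mathbb E\zeta_b(Y_k)}.$$

Hence $\prod_k\mathbb Ee^{s'v(Y_k)}\le e^{\Lambda(b,s')+A_2}$. It remains to apply Markov's inequality and Lemma 2.1 to the two events on the right of (7.1). ∎

*Lemma 2.4.* The function $d$ is even and is non-decreasing on $[1,\infty)$, so it suffices to consider $0<y\le1$. There $d=1-e^{-\chi}$, where

$$\chi(y)=c_p(q-1)y^p-\log\cosh(c_pqy).$$

For $p=2$ we have $\chi(y)=y^2/2-\log\cosh y\ge cy^4$.

Let $p<2$, so that $q>2$. The function

$$r\mapsto e^{-qr}\beta(e^r)=\sum_{j\ge1}\frac{e^{(2j-q)r}}{2j(2j-1)}$$

has positive second derivative on $(-\infty,0)$. It tends to $\infty$ as $r\to-\infty$, and its derivative tends to $\infty$ as $r\uparrow0$. So the infimum in (2.4) is attained at a unique point $m_0\in(0,1)$, and this minimum is non-degenerate.

Since $\log\cosh r=\max_{0\le m\le1}\{rm-\beta(m)\}$ for $r\ge0$,

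$$\chi(y)=\min_{0\le m\le1}\Big\{\big[\beta(m)-c_pm^q\big]+c_p\big[m^q+(q-1)y^p-qmy\big]\Big\},$$

with unique minimizer $m=\tanh(c_pqy)$. Both brackets are non-negative. The first vanishes only at $m=0$ and $m=m_0$, and the second only at $m=y^{p-1}$. Hence the only zero of $\chi$ in $(0,1]$ is $y_0=m_0^{q-1}<1$.

For $y$ near $y_0$ the minimizer $m$ is near $m_0$, so

$$\chi(y)\ge c(m-m_0)^2+c(m-y^{p-1})^2\ge c(y-y_0)^2.$$

Finally, $\chi(y)\sim c_p(q-1)y^p$ as $y\downarrow0$. Continuity and positivity of $\chi$ elsewhere complete the proof. ∎

### 7.2. Proof of Theorem 3.1

The first inequality in (3.1) follows from Lemma 2.2. For the second we may assume $J\ge2$. Put $L=J-1$, $z=w+3$ and $\delta=ge^{1-L}$.

Call $s\ge0$ *admissible for* $\theta$ if $sw-\Lambda(\theta,s)>L$. Every $\theta\ge0$ has an admissible value; for $\theta=0$ this holds because $\Lambda(0,s)=0$. Since $\Lambda(\cdot,s)$ is continuous, on any compact interval we can choose admissible values $s(\theta)$ from a finite set.

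*Step 1: the largest relevant scale.* Let $\tau=\inf\{\theta:H(\theta)\ge z\}$. Then $\tau>0$ and $\{H^*\ge z\}=\{\tau<\infty\}$. If $\mathbb P(\tau<\infty)\le\delta$, we are done. Otherwise there is a deterministic $\rho\in(0,\infty)$ with

$$\mathbb P(\rho<\tau<\infty)\le\delta\le\mathbb P(\rho\le\tau<\infty).\tag{7.2}$$

On $\{\rho\le\tau<\infty\}$, concavity gives $H\ge0$ on $[0,\rho]$. On the same event $H(\tau)=z$ and $H'(\tau)\ge0$, so (2.1) gives

$$\rho^p\sum_k(T_k^-)^p\le H(\tau)-\tau H'(\tau)\le z.$$

Combining these facts with (2.2) and (7.2), we obtain, for $0\le\theta\le\rho$ and $s,\sigma\ge0$,

$$\Lambda(\theta,s)\ge1-L,\qquad \Psi(\sigma\rho^p)\le\sigma z+L-1.\tag{7.3}$$

In particular, every $s$ admissible for some $\theta\le\rho$ satisfies $sw\ge1$.

*Step 2: the positive parts.* By (2.1),

$$2h(y/2)-h(y)=\int_{1/2}^1|\min(ry,1)|^p\,\frac{dr}{r^2}\ge\frac12\min(1,y^+)^p.$$

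Let $M=\sum_k\mathbb E\min(1,\rho Y_k^+)^p$, and let $s$ be admissible for $\rho/2$. The association inequality, Jensen's inequality and (7.3) yield

$$sw-L>\Lambda(\rho/2,s)\ge\Lambda(\rho,s/2)+sM/4\ge1-L+sM/4.$$

Hence $M\le4w$.

Put $r_k=\mathbb P(h(\rho Y_k)\ge-1)$ and

$$N(\theta)=\sum_{k:\,r_k>0}r_k^{-1}\,\mathbb E\min(1,\theta Y_k^+)^p.$$

Since $r_k\ge\mathbb P(Y_k\ge0)$, each term is at most $1$, and $Y_k^+=0$ almost surely if $r_k=0$. The terms with $r_k\ge1/2$ contribute at most $2M$ to $N(\rho)$.

If $r_k<1/2$, then $\rho Y_k^->c$ with probability at least $1/2$, so the $k$th term of $\Psi(\rho^p)$ is bounded below by a positive constant. By (7.3), there are at most $C(w+L)$ such indices. Thus $N(\rho)\le C(w+L)$.

Now define the continuous non-decreasing function

$$G(\theta)=N(\theta)+(q-1)w\,\Psi(\theta^p/w).$$

Taking $\sigma=1/w$ in (7.3), we conclude that

$$G(0)=0,\qquad G(\rho)\le CwL.\tag{7.4}$$

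*Step 3: one interval.* Let $0\le a<b\le\rho$, with $s$ admissible for $a$ and $s'$ admissible for $b$. Since $\mathbb Ee^{sh(aY_k)}\ge e^{-s}r_k$, in Lemma 2.3 we have

$$A_1\le se^{2s}\big(G(b)-G(a)\big).$$

Concavity gives $\Psi(\gamma\sigma_2)-\Psi(\gamma\sigma_1)\le\gamma(\Psi(\sigma_2)-\Psi(\sigma_1))$ for $\gamma\ge1$ and $\sigma_1\le\sigma_2$. By Step 1 we may take $\gamma=(q-1)s'w$, and so

$$A_2\le s'\big(G(b)-G(a)\big).$$

If $G(b)-G(a)\le e^{-2s}$, then $A_1\le s$ and $A_2\le s'$. As $z=w+3$, Lemma 2.3 then gives

$$\mathbb P\Big(\max_{[a,b]}H\ge z\Big)\le ge^{-L}\big(e^{-2s}+e^{-2s'}\big).\tag{7.5}$$

*Step 4: summation.* Set $\theta_0=0$ and write $s_j=s(\theta_j)$. Given $\theta_j<\rho$, let $\theta_{j+1}$ be the largest $\theta\le\rho$ with $G(\theta)-G(\theta_j)\le e^{-2s_j}$. Equality holds unless $\theta_{j+1}=\rho$. Since the $s_j$ come from a finite set, $\theta_m=\rho$ for some finite $m$, and

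$$\sum_{j=0}^me^{-2s_j}\le G(\rho)+2.$$

Summing (7.5) over the intervals $[\theta_j,\theta_{j+1}]$ and using (7.2) and (7.4), we get

$$\mathbb P(\tau<\infty)\le2ge^{-L}\big(G(\rho)+2\big)+\delta\le CgwLe^{-L}.\qquad∎$$

### 7.3. Proof of Theorem 3.2

Choose $\theta>0$ such that $\Lambda(s):=\Lambda(\theta,s)$ satisfies

$$\Lambda(s)\ge s(w+\Delta)-J\quad\text{for all }s\ge0.\tag{7.6}$$

Let $\Xi=\sum_kh(\theta Y_k)$. For $s>0$, let $\mathbb P_s$ have density $e^{s\Xi-\Lambda(s)}$. Under $\mathbb P_s$ the $Y_k$ remain i.i.d., and $\Xi$ has finite mean $\mu_s$ and variance $\sigma_s^2$. The relative entropy $\mathcal K(s)=s\mu_s-\Lambda(s)$ is non-negative and continuous. It tends to $0$ as $s\downarrow0$, by bounded convergence.

Put $\xi=sh(\theta Y_1)-\Lambda(s)/n$. Then $\mathbb Ee^\xi=1$ and $n\mathbb E\xi e^\xi=\mathcal K(s)$. Also $\xi\le s+J/n$ by (7.6). Differentiation on each half-line shows that

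$$r^2e^r\le(2+r^+)(re^r-e^r+1),\qquad r\in\mathbb R.$$

Consequently,

$$s^2\sigma_s^2\le n\mathbb E\xi^2e^\xi\le(2+s+J/n)\mathcal K(s).$$

Let $s_0=2J/\Delta$. Take $s$ to be the first point of $(0,s_0]$ at which $\mathcal K(s)=(1+\varepsilon)J$, and take $s=s_0$ if there is none. In both cases $\mathcal K(s)\le(1+\varepsilon)J$ and $2+s+J/n\le3s_0$. Hence $2s\sigma_s\le\varepsilon J$.

By (7.6),

$$s(\mu_s-2\sigma_s-w)\ge s\Delta+\mathcal K(s)-(1+\varepsilon)J.$$

The right side is non-negative in both cases. Since $\mathbb P_s(|\Xi-\mu_s|\le2\sigma_s)\ge3/4$, we obtain

$$\mathbb P(\Xi\ge w)\ge\tfrac34e^{-\mathcal K(s)-2s\sigma_s}\ge\tfrac34e^{-(1+2\varepsilon)J}.$$

This proves the first claim.

After enlarging the probability space, choose an event of probability $1/g$ that either contains $\{\Xi\ge w\}$ or is contained in it. Let $T$ be the vector $(\min(Y_k,1/\theta))_{k\le n}$ conditioned on this event. Then (U) holds and $\sum_kf(\theta T_k)=\Xi$. The conditional probability of $\{\Xi\ge w\}$ is $\min\{1,g\,\mathbb P(\Xi\ge w)\}$, so Lemma 2.2 gives the second claim. ∎

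### 7.4. Proof of Theorem 3.3(i)

We may assume $w=x^q\ge1$. Let $E=\{S/V\ge x\}$, and put $\hat\theta=w^{1/p}/V$ on $E$. The function

$$Q(\theta)=\sum_k\mathbb E\,\omega(\theta Y_k)$$

is continuous and non-decreasing, with $Q(0)=0$.

Symmetry and the inequality $1-e^{-r}\ge r/(1+r)$ give $\Psi(\theta^p)\ge Q(\theta)/2$. Hence, by (2.2),

$$\mathbb P(E,\ \hat\theta\ge\theta)\le ge^{w-Q(\theta)/2}.$$

It follows that there is a finite $\rho>0$ with

$$Q(\rho)\le2(1+c_p)w,\qquad \mathbb P(E,\ \hat\theta>\rho)\le ge^{-c_pw}.\tag{7.7}$$

Indeed, take a point where $Q$ equals $2(1+c_p)w$ if there is one, and otherwise take $\rho$ sufficiently large.

Call $[a,b]$ a *cell* if $Q(b)-Q(a)\le1$. Fix $s,\kappa>0$ and apply Lemma 2.3 to $[\kappa a,\kappa b]$ with $s'=s$. By symmetry, $\mathbb Ee^{sh(\theta Y_k)}\ge1/2$ and $\mathbb Ee^{-\sigma(Y_k^-)^p}\ge1/2$ for all $\theta,\sigma\ge0$. Moreover, the functions

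$$r\mapsto\min(1,\kappa^pr),\qquad r\mapsto1-e^{-s(q-1)\kappa^pr}$$

have derivatives bounded by a constant multiple of $(1+r)^{-2}$, the derivative of $r/(1+r)$. Therefore $A_1,A_2\le C(Q(b)-Q(a))$. By (2.3), every cell satisfies

$$\mathbb P(E,\ a\le\hat\theta\le b)\le Cg\,e^{-sf(\kappa)w}\big(e^{\Lambda(\kappa a,s)}+e^{\Lambda(\kappa b,s)}\big).\tag{7.8}$$

Here $C$ also depends on $s$ and $\kappa$, which below take finitely many values determined by $p$.

*The case $p=2$.* For $|\gamma|\le1/4$ put $\kappa=1+2\gamma$ and $s=1/(2\kappa)$. Then $sf(\kappa)=1/2-\gamma$. We claim that there is an absolute $\gamma_0\in(0,1/4]$ such that

$$\tfrac12\big(e^{sh(\kappa y)}+e^{sh(-\kappa y)}\big)\le1-\gamma\,\omega(y)\quad\text{for }|\gamma|\le\gamma_0,\ y\ge0.\tag{7.9}$$

For $y\le1/2$ the left side equals

$$(1-d(y))e^{-\gamma y^2}\le1-\gamma\,\omega(y)+2|\gamma|y^4-d(y)/2,$$

and $d(y)\ge cy^4$ by Lemma 2.4. For $y\ge1/2$ the left side has a uniformly bounded derivative in $\gamma$, and at $\gamma=0$ it equals $1-d(y)\le1-c$. This proves (7.9).

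Thus $\Lambda(\kappa\theta,s)\le-\gamma Q(\theta)$. Cut $[0,\rho]$ into cells whose left endpoints $a_j$ satisfy $Q(a_j)=j$, $j=0,1,\dots$. On the $j$th cell choose $\gamma=\pm\gamma_0$ so that $\gamma(w-j)\le0$. Then (7.8) gives

$$\mathbb P(E,\ \hat\theta\le\rho)\le Cge^{-w/2}\sum_{j\ge0}e^{-\gamma_0|w-j|}\le Cge^{-w/2}.$$

Together with (7.7), this is (3.2).

*The case $p<2$.* Take $\kappa=1$. For $s=c_p+1$ there is $C_0=C_0(p)$ with

$$\tfrac12\big(e^{sh(y)}+e^{sh(-y)}\big)\le1+C_0\,\omega(y),$$

because the left side is at most $\min\{\cosh(sqy),e^s\}$. So $\Lambda(\theta,c_p+1)\le C_0Q(\theta)$. The interval $\{\theta\le\rho:Q(\theta)\le w/(2C_0)\}$ is a union of at most $Cw$ cells. By (7.8), its contribution to $\mathbb P(E)$ is at most $Cgwe^{-c_pw-w/2}$.

It remains to treat the compact interval $\Theta=\{\theta\le\rho:Q(\theta)\ge w/(2C_0)\}$, if it is non-empty. Put $D(\theta)=\sum_k\mathbb E\,d(\theta Y_k)$, so that $\Lambda(\theta,c_p)\le-D(\theta)$. Let $\theta_*$ minimize the continuous function $D$ on $\Theta$.

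If $0<\theta<\theta'$ and $y>0$, then one of $|\log(\theta y/y_0)|$ and $|\log(\theta'y/y_0)|$ is at least $\frac12\log(\theta'/\theta)$. Lemma 2.4 therefore gives

$$d(\theta y)+d(\theta'y)\ge c\,\omega(\theta y)\min\{1,\log^2(\theta'/\theta)\}.$$

Taking expectations and summing, we find that for all $\theta\in\Theta$,

$$D(\theta)\ge\tfrac12\big(D(\theta)+D(\theta_*)\big)\ge cw\min\{1,\log^2(\theta/\theta_*)\}.\tag{7.10}$$

The set $\Theta\setminus(\theta_*/e,e\theta_*)$ is a union of at most $Cw$ cells. By (7.10) and (7.8) with $s=c_p$, it contributes at most $Cgwe^{-c_pw-cw}$.

Finally, suppose that $\hat\theta\in\Theta\cap(\theta_*/e,e\theta_*)$. Then some point $\theta_j=\theta_*e^{j/\sqrt w}$, with $j$ an integer and $|j|\le\sqrt w$, lies between $\theta_*$ and $\hat\theta$ and satisfies $|\log(\theta_j/\hat\theta)|\le w^{-1/2}$. This point belongs to $\Theta$. Since $f(1)=1$ and $f'(1)=0$, (2.3) gives $H(\theta_j)\ge w-C$. By (2.2) and (7.10), the contribution of this last range is at most

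$$Cge^{-c_pw}\sum_{j\in\mathbb Z}e^{-cj^2}\le Cge^{-c_pw}.$$

Adding the three contributions to (7.7) proves (3.2). ∎

### 7.5. Proof of Theorem 3.3(ii)

Let $n$ and $\nu$ be even, with $0<\nu<n$. For $l\in\{-\nu,0,\nu\}$, let $U_l$ be the uniform law on the vectors in $\{-1,1\}^n$ with sum $l$. Under $U_l$, any $j$ given coordinates all equal $1$ with probability $2^{-j}a_j(l)$, where

$$a_j(l)=\prod_{i=0}^{j-1}\frac{(n+l-2i)^+}{n-i}.$$

Let $T$ have law $(1-2\lambda)U_0+\lambda U_\nu+\lambda U_{-\nu}$, where $0<\lambda\le1/2$. This law is invariant under $T\mapsto-T$, so its marginals are uniform. It is WOD with coefficient $g$ provided that

$$a_j(0)+\lambda b_j\le g\quad(0\le j\le n),\qquad\text{where }b_j=a_j(\nu)+a_j(-\nu)-2a_j(0).\tag{7.11}$$

Put $m=\nu/n$ and $B=n\beta(m)\ge\nu^2/(2n)$. We claim that, for an absolute constant $C_1$,

$$b_j\le C_1e^B\big(1-a_j(0)\big).\tag{7.12}$$

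Both sides vanish for $j\le1$. For $j\ge2$ we have $a_j(0)\le e^{-j^2/(4n)}$, and hence $1-a_j(0)\ge c\min(1,j^2/n)$.

The sequence $a_j(\nu)$ attains its maximum at $j=\nu$. The function $r\mapsto\log\frac{1+m-2r}{1-r}$ is decreasing on $[0,m]$, where it is non-negative and has integral $\beta(m)$. Comparing the sum with the integral gives $a_j(\nu)\le(1+m)e^B\le2e^B$. Since $a_j(-\nu)\le1$, (7.12) follows for $j\ge\sqrt n/4$.

For $2\le j<\sqrt n/4$, put $r=\sum_{i<j}\nu/(n-2i)\le2j\nu/n$. Then $a_j(\pm\nu)\le a_j(0)e^{\pm r}$, and so

$$b_j\le2(\cosh r-1)\le r^2e^r\le4\,\frac{j^2}n\cdot\frac{\nu^2}n\,e^{\nu/(2\sqrt n)}\le C\,\frac{j^2}n\,e^B.$$

This completes the proof of (7.12).

Take $\lambda=\min\{1/2,\ ge^{-B}/C_1\}$. Then $a_j(0)+\lambda b_j\le a_j(0)+g(1-a_j(0))\le g$, so (7.11) holds. Since $V=n^{1/p}$, we have $\mathbb P(S/V\ge x)\ge\lambda$ whenever $\nu\ge xn^{1/p}$.

It remains to arrange this with $B\le c_px^q+C$. It suffices to treat $x\ge x_0(p)$, because the example for $x_0$ serves for all smaller $x$ after enlarging $K_p$.

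For $p=2$, let $\nu$ be the least even integer not below $x\sqrt n$. Then $B\to x^2/2$ as $n\to\infty$, so any large even $n$ will do.

For $p<2$, let $m_0\in(0,1)$ be the minimizer in (2.4). Take for $n$ the least even integer not below $(x/m_0)^q$, and for $\nu$ the least even integer not below $m_0n$. Then $\nu\ge xn^{1/p}$, and for large $x$ we have $\nu<n$ and

$$B\le n\beta(m_0)+C=c_pnm_0^q+C\le c_px^q+C.\qquad∎$$

### 7.6. Proofs of Corollaries 3.1 and 3.2

*Corollary 3.1.* Fix $s\in(\lambda,1/2)$, and let $Y$ have law in $\mathcal F$. For all real $y$,

$$\Big|e^{sh(y)}-1-\big(2sy-(s-2s^2)y^2\big)\mathbb I(|y|\le1)\Big|\le C\min(1,|y|^3).$$

Put $\ell(r)=\mathbb EY^2\mathbb I(|Y|\le r)$. As $r\to\infty$,

$$r^2\mathbb P(|Y|>r)+r\,\mathbb E|Y|\mathbb I(|Y|>r)+r^{-1}\mathbb E|Y|^3\mathbb I(|Y|\le r)=o(\ell(r)).$$

Under (N1) this is the standard consequence of the slow variation of $\ell$ (see [3, Lemma 1]). Under (N2) it holds uniformly over $\mathcal F$ by uniform integrability, and $\ell(r)$ is uniformly bounded below for large $r$. Since $\mathbb EY=0$, in both cases

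$$\mathbb Ee^{sh(\theta Y)}=1-\big(s-2s^2+o(1)\big)\theta^2\ell(1/\theta)\quad\text{as }\theta\downarrow0,$$

uniformly over $\mathcal F$. So there are $\theta_0,\eta_0>0$, depending only on $\mathcal F$ and $s$, with $\Lambda(\theta,s)\le0$ for $\theta\le\theta_0$ and $\Lambda(\theta_0,s)\le-\eta_0n$.

For $\theta>\theta_0$, concavity gives $(\theta_0/\theta)h(\theta y)\le h(\theta_0y)$, whence $\Lambda(\theta,s\theta_0/\theta)\le-\eta_0n$. Therefore $I(w)\ge\min(sw,\eta_0n)$.

For $4\le x^2\le\eta_0n/s$, apply Theorem 3.1 with $w=x^2-3$ and $J=sw$. The polynomial factor is absorbed because $s>\lambda$. The range $x<2$ is covered by enlarging $K$. ∎

*Corollary 3.2.* Let $w=x^q$, $0<\kappa\le1$ and $b=\kappa w^{1/p}/B$. On the event in question, the scale $\theta=\kappa w^{1/p}/\max(V,B)$ lies in $[0,b]$ and satisfies

$$H(\theta)\ge q\kappa w-(q-1)\kappa^pw\ge\kappa w.$$

Apply Lemma 2.3 with $a=0$ and $s=s'=1$. We have $A_1\le e\kappa^pw$, and $A_2\le(q-1)\kappa^pw$ by Jensen's inequality. The bound $e^{h(y)}\le1+qy+C|y|^p$ gives $\Lambda(b,1)\le C\kappa^pw$. The probability is thus at most $2g\exp\{-(\kappa-C\kappa^p)w\}$, and we take $\kappa$ small. ∎

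### 7.7. Proof of Theorem 4.1

Take $p=2$ and $T_k=P_{n,k}(t)e_{n,k}$. By (A1) and (A2), both $T$ and $-T$ satisfy (U) with $g=g(n)$ and symmetric $Y_k$. Theorem 3.3 gives

$$\mathbb P(|S|>xV)\le2K_2\,g(n)e^{-x^2/2}.$$

By (A2) and (A3), $|R_n(t)-R(t)-S|\le\delta_n$. Hence $|e_{n,k}|\le|Z_{n,k}-R_n(t)|+|S|+2\delta_n$ whenever $P_{n,k}(t)>0$. Minkowski's inequality yields $V\le\hat V_n+\pi_n(|S|+2\delta_n)$. Therefore

$$|S|\le xV\quad\Longrightarrow\quad|R_n(t)-R(t)|\le\delta_n+\frac{x\hat V_n+2x\pi_n\delta_n}{1-x\pi_n}=r_n(x).\tag{7.13}$$

This proves the first assertion. The second follows from the Borel–Cantelli lemma, since $g(n)e^{-x_n^2/2}=n^{-3/2}$. ∎

### 7.8. Proof of Theorem 5.1

Note that $x_n\to\infty$ and $x_n=o(\sqrt{m_n})$.

(i) The $m_n$ errors with positive weight form a WOD vector with coefficient $g(n)$, and their common weight cancels in $S/V$. Choose $\lambda<1/2$ with $\lambda A>1$. Theorem 3.3 or Corollary 3.1, applied to these errors and to their negatives, gives

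$$\mathbb P(|S|>x_nV)=\mathcal O\big(g(n)^{1-\lambda A}\big)\to0.$$

Now apply (7.13), whose derivation does not use symmetry.

(ii) Choose $A'\in(A,2)$ and put $x_n'=\sqrt{A'\log g(n)}$. Start with $n$ independent uniform signs. Consider the event that the $m_n$ signs with positive weight have a sum of absolute value at least $x_n'\sqrt{m_n}$. By the moderate deviation estimate for the binomial law, its probability is $\exp\{-(1+o(1))x_n'^2/2\}$, which exceeds $1/g(n)$ for large $n$.

For such $n$, let the errors be the signs conditioned on this event; for the remaining $n$, leave the signs independent. The conditional law has density at most $g(n)$ with respect to the product law, and it is invariant under a simultaneous change of all signs. So the marginals are uniform and (A1) holds.

With $R=0$ we have, surely for large $n$,

$$|R_n(t)|\ge x_n'm_n^{-1/2},\qquad \hat V_n\le m_n^{-1/2}.$$

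Since $\delta_n=\mathcal O(m_n^{-1/2})$, it follows that $r_n(x_n)\le(1+o(1))x_nm_n^{-1/2}<|R_n(t)|$ for all large $n$. ∎
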